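\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\D{{\mathcal D}}
\def\K{{\mathcal K}}
\def\U{{\mathcal U}}
\def\V{{\mathcal V}}
\DeclareMathOperator{\esssup}{ess\,sup}

\title{Liquidity risk profiles, tensorization, and R\'enyi divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The liquidity risk profile of a loss $X$ under a convex risk measure $\rho$ is the curve $(\rho(\lambda X))_{\lambda\ge0}$. We find all law invariant convex risk measures, on the bounded random variables of a nonatomic space, for which inequalities between these curves are time consistent. They are the mean, the essential supremum, and the risk measures whose minimal penalty function is a strictly increasing function of a R\'enyi divergence, taken in either direction. Exactly the same risk measures preserve inequalities between profiles when a random number of independent losses are added. No smoothness or special form of $\rho$ is assumed. This is the counterpart for profiles of the theorem of Kupper and Schachermayer, which at a fixed position size leaves only the entropic risk measures. We also give sharp tensorization results for this class, and we show that transport inequalities for $W_1$ with a power divergence of order $q\in(1,2]$, which allow polynomial tails, tensorize by the same rule as $\mathbf T_1$.
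\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to decide which risk measures allow the liquidity risk of a position to be controlled by the liquidity risk of its parts. We fix a nonatomic standard probability space $(\Omega,\F,P)$ and read random variables as losses. By a \emph{risk measure} we always mean a convex functional $\rho:L^\infty\to\R$ with the following properties:
\begin{enumerate}
\item $\rho(0)=0$, and $\rho(X+c)=\rho(X)+c$ for $c\in\R$.
\item $\rho(X)\le\rho(Y)$ if $X\le Y$ a.s.
\item $\rho(X)$ depends only on the law of $X$.
\end{enumerate}
Lacker \cite{lacker} proposed to describe the liquidity risk of $X$ by the whole curve $(\rho(\lambda X))_{\lambda\ge0}$, its \emph{liquidity risk profile}. For the entropic risk measure $\log\E e^X$ this is the logarithmic moment generating function, and upper bounds on profiles generalize the usual concentration inequalities.

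Much of the power of the moment generating function comes from tensorization: bounds for the summands give bounds for the sum. In \cite[Section 4]{lacker} tensorization is derived from one half of the identity $\rho(X)=\rho(\rho(X|\G))$, where $\rho(X|\G)$ is the value of $\rho$ at the conditional law of $X$ given $\G$. This identity, called time consistency, is equivalent to the implication
\begin{equation}\label{eq:classical}
\rho(X|\G)\le\rho(Y|\G)\text{ a.s.}\quad\Longrightarrow\quad\rho(X)\le\rho(Y).
\end{equation}
By a theorem of Kupper and Schachermayer \cite{ks}, it holds only for $t^{-1}\log\E e^{tX}$, $t>0$, and the two limits $\E X$ and $\esssup X$. Accordingly, \cite{lacker} finds few non-entropic examples of tensorization and notes that the resulting bounds are generally not sharp.

Condition \eqref{eq:classical}, however, looks at a single position size. If liquidity risk is a curve, then the curve is what should be consistent in time. Let us write
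\[
X\preceq Y\quad\text{if}\quad\rho(\lambda X)\le\rho(\lambda Y)\text{ for all }\lambda\ge0.
\]
This is a concentration inequality for $X$ whose right-hand side is the profile of a benchmark $Y$. We say that $\rho$ has \emph{time consistent profiles} if, for all $X,Y\in L^\infty$ and all $\sigma$-fields $\G\subset\F$,
\begin{equation}\label{eq:tc}
\rho(\lambda X|\G)\le\rho(\lambda Y|\G)\text{ a.s. for all }\lambda\ge0\quad\Longrightarrow\quad X\preceq Y.
\end{equation}
In words, a position that will surely need less capital tomorrow, at every size, needs less capital today.

Our main result, Theorem \ref{th:main}, shows that the following are equivalent:
\begin{enumerate}
\item $\rho$ has time consistent profiles.
\item The relation $\preceq$ passes to sums of a bounded random number of independent losses.
\item $\rho$ is the mean or the essential supremum, or its minimal penalty function is a continuous, strictly increasing function of a power divergence $D_q$ for some $q\in[-\infty,\infty]$.
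\end{enumerate}
Up to an increasing transformation, $D_q$ is the R\'enyi divergence of order $q$ of $Q$ from $P$ when $q>0$, and that of order $1-q$ of $P$ from $Q$ when $q\le0$. Thus, for profiles, the link found in \cite{lacker} between time consistency and tensorization is an equivalence, and the entropic case $q=1$ is one point of a continuum. The continuum contains the shortfall risk measures with loss function $((1+x)^+)^p$, $p\ge1$, which are suited to polynomial tails. The theorem is also a characterization of the R\'enyi divergences that uses neither additivity nor an integral form of the divergence.

The substance of the theorem is the necessity of (3). We first represent $\preceq$ by a cone of expected utilities. Comparing two descriptions of a normal cone, we then show that an extremal utility $u$ has a strong property: for \emph{every} finitely valued $Y$ in its domain, $u'(Y)$ is proportional to a subgradient of $\rho$ somewhere along the ray through $Y$. The weak axiom of revealed preference turns this into a functional equation for $u'$, whose solutions determine the penalty function.

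Several ingredients have a history. The expected utility representation follows the argument of Dubra, Maccheroni, and Ok \cite{dmo}, with a change to accommodate the essential supremum. The last functional equation is the one that characterizes power means \cite[Theorem 84]{hlp}. For $q>1$ the orders we obtain are Fishburn's stochastic dominance relations \cite{fishburn}, whose stability under addition is a basic tool for tail bounds \cite{bentkus,pinelis}. Coherent risk measures built on R\'enyi divergences are studied in \cite{pinelis,ps}. Among other classifications, Mu, Pomatto, Strack, and Tamuz \cite{mpst} describe the monotone functionals that are additive over independent sums, and Cruz, Calmon, and Yu \cite{ccy} characterize tensorization within the class of $f$-divergences. Beiglb\"ock, Pesenti, and Sylvestre \cite{bps} escape the conclusion of \cite{ks} by weakening law invariance. Here law invariance is kept, and the unknown is an arbitrary convex risk measure.

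Section \ref{se:prelim} collects the duality we need. Section \ref{se:main} states the main theorem and proves its easier implications. Section \ref{se:tensor} applies the R\'enyi structure to martingales, Lipschitz functions, and transport inequalities. The proof of necessity occupies Appendix \ref{ap:proof}.

\section{Risk measure preliminaries}\label{se:prelim}

A \emph{density} is a random variable $Z\ge0$ with $\E Z=1$. A random variable is \emph{simple} if it takes finitely many values, and $\D$ denotes the convex set of simple, strictly positive densities. The \emph{minimal penalty function} of $\rho$ is
\[
\alpha(Z)=\sup_{X\in L^\infty}\big(\E[ZX]-\rho(X)\big).
\]
It is convex and lower semicontinuous on $L^1$. We use the following known facts.

\begin{theorem}[\cite{jst} and Chapter 4 of \cite{fs}]\label{th:known}
For every risk measure, $\alpha$ is law invariant and $\rho(X)=\sup_Z(\E[ZX]-\alpha(Z))$, the supremum being over all densities. If $\E(X-k)^+\le\E(Y-k)^+$ for all $k\in\R$, then $\rho(X)\le\rho(Y)$.
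\end{theorem}

In particular $\rho(\E[X|\G])\le\rho(X)$. Hence $\alpha(\E[Z|\G])\le\alpha(Z)$ and $\alpha(1)=0$. By conditioning on finite $\sigma$-fields and mixing with the constant $1$, we may restrict the supremum in Theorem \ref{th:known} to $\D$. So $\rho$ is determined by the values of $\alpha$ on $\D$.

The relation $\preceq$ depends only on laws, and we also apply it to laws. It is transitive, and it is preserved when the same increasing affine map is applied to both sides. It sees only the sublevel sets of the penalty:

\begin{lemma}\label{le:levels}
Suppose $\rho(X)=\sup_{Z\in\D}(\E[ZX]-\beta(Z))$, where $\beta:\D\to[0,\infty]$ is convex and $\beta(1)=0$. Put $U_X(r)=\sup\{\E[ZX]:Z\in\D,\ \beta(Z)\le r\}$. Then $X\preceq Y$ if and only if $U_X(r)\le U_Y(r)$ for all $r>0$.
\end{lemma}

\begin{proof}
The function $U_X$ is concave, nondecreasing, and bounded, and $\rho(\lambda X)=\sup_{r>0}(\lambda U_X(r)-r)$. Concave duality inverts this relation: $U_X(r)=\inf_{\lambda>0}(\rho(\lambda X)+r)/\lambda$ for $r>0$.
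\end{proof}

\section{Time consistent profiles and R\'enyi divergences}\label{se:main}

For $q\in\R$, let $f_q$ be the convex function on $(0,\infty)$ with $f_q(1)=f_q'(1)=0$ and $f_q''(z)=z^{q-2}$, extended to $z=0$ by its limit. The \emph{power divergences} of a density $Z$ are
\[
D_q(Z)=\E f_q(Z),\qquad D_\infty(Z)=\esssup Z-1,\qquad D_{-\infty}(Z)=\esssup(1/Z)-1.
\]
Thus $D_1(Z)=\E[Z\log Z]$, $D_0(Z)=-\E\log Z$, and $D_q(Z)=(\E Z^q-1)/(q(q-1))$ for the other finite $q$. For finite $q$, a direct computation gives
\begin{equation}\label{eq:scaling}
\E f_q(tZ)=f_q(t)+t^qD_q(Z),\qquad t>0.
\end{equation}

For finite $q$ let $\ell_q(x)=\sup_{z>0}(xz-f_q(z))$. Let $\ell_\infty(x)=x^+$, and let $\ell_{-\infty}(x)$ equal $x$ for $x\le0$ and $+\infty$ for $x>0$. Define
\[
X\le_qY\quad\text{if}\quad\E\ell_q(aX+b)\le\E\ell_q(aY+b)\text{ for all }a>0,\ b\in\R.
\]
Write $p=q/(q-1)$. Up to increasing affine changes of argument and value, $\ell_q$ is $(x^+)^p$ for $q>1$ and $e^x$ for $q=1$. For $q<1$ it is $-(-x)^p/p$ on $x<0$, read as $-\log(-x)$ if $q=0$, and $+\infty$ on $x>0$. At the two ends, $\le_\infty$ is the increasing convex order, and $X\le_{-\infty}Y$ means that $\E X\le\E Y$ and $\esssup X\le\esssup Y$.

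\begin{theorem}\label{th:main}
For a law invariant convex risk measure $\rho$ on $L^\infty$, the following are equivalent:
\begin{enumerate}
\item $\rho$ has time consistent profiles, in the sense of \eqref{eq:tc}.
\item Whenever $(X_i)_{i\le n}$ and $(Y_i)_{i\le n}$ are sequences of independent bounded random variables with $X_i\preceq Y_i$, and $N\in\{0,\dots,n\}$ is independent of both, we have $\sum_{i\le N}X_i\preceq\sum_{i\le N}Y_i$.
\item Either $\rho=\E$, or $\rho=\esssup$, or there are $q\in[-\infty,\infty]$ and a continuous, strictly increasing real function $g$ on the interval $D_q(\D)$ such that
\begin{equation}\label{eq:renyi}
\alpha(Z)=g(D_q(Z))\quad\text{for all }Z\in\D.
\end{equation}
\end{enumerate}
When \eqref{eq:renyi} holds, the relations $\preceq$ and $\le_q$ coincide.
\end{theorem}

The implication $(2)\Rightarrow(3)$, which needs only the case $n=1$, is proved in the appendix.

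\begin{proof}[Proof of the other assertions]
Assume \eqref{eq:renyi}. Then $\alpha$ and $D_q$ have the same proper sublevel sets in $\D$, and these increase to $\D$. By Lemma \ref{le:levels}, in identifying $\preceq$ we may assume $\rho(X)=\sup_{Z\in\D}(\E[ZX]-D_q(Z))$.

If $q=\infty$, then $U_X(r)$ is the average of the quantile function of $X$ over $(r/(1+r),1)$. Comparison of all these averages is the increasing convex order. If $q=-\infty$, then $U_X(r)=(\E X+r\esssup X)/(1+r)$, which gives $\le_{-\infty}$. For finite $q$, let $H_X(t)$ be the supremum of $\E[WX-f_q(W)]$ over simple $W>0$ with $\E W=t$. This is a finite concave function of $t>0$, and \eqref{eq:scaling} gives
\[
H_X(t)=t^q\rho(t^{1-q}X)-f_q(t).
\]
Hence $X\preceq Y$ if and only if $H_{aX}\le H_{aY}$ for all $a>0$. By monotone convergence, $\sup_{t>0}(H_{aX}(t)+bt)=\E\ell_q(aX+b)$. Concave duality now shows that $\preceq$ equals $\le_q$.

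$(3)\Rightarrow(1)$: This is clear for $\E$ and $\esssup$. Otherwise, the hypothesis of \eqref{eq:tc} and continuity in $\lambda$ show that the conditional laws are a.s. ordered by $\le_q$. Integrating the defining inequalities gives $X\le_qY$.

$(1)\Rightarrow(2)$: We may take all the variables independent. Replace $X_i$ by $Y_i$ for one index at a time. Given all the other variables, the two sums either are equal or are the same translate of $X_i$ and $Y_i$. So \eqref{eq:tc} applies.
\end{proof}

For example, the shortfall risk measure with loss function $((1+x)^+)^p$ has $\alpha(Z)=\|Z\|_q-1$, by \cite[Section 3.1]{lacker}, so its profiles are time consistent. On the other hand, the penalty of a coherent risk measure takes only the values $0$ and $\infty$, so $\E$ and $\esssup$ are the only coherent examples. The theorem also shows that a time consistent profile retains either very little of the law or all of it.

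\begin{corollary}
Suppose $\rho$ has time consistent profiles. Then either $\rho(X)$ depends only on $\E X$ and $\esssup X$, or two bounded losses with the same profile always have the same law.
\end{corollary}

\begin{proof}
The first alternative covers $\E$, $\esssup$, and $q=-\infty$. Otherwise equal profiles give $\E\ell_q(aX+b)=\E\ell_q(aY+b)$ for all $a>0$ and $b$. If $q\in(1,\infty]$ and $p$ is an integer, differentiate $p+1$ times in $b$, in the sense of distributions. In the remaining cases $\ell_q$ is smooth near a point $b$ where none of its derivatives vanish. Differentiating at $a=0$ then shows that all moments agree.
\end{proof}

\section{Tensorization and transport inequalities}\label{se:tensor}

\subsection{Benchmark bounds}
Let $(\F_i)_{i=0}^n$ be a filtration. The next bound cannot be improved, since it is attained when the $X_i$ are independent copies of the $Y_i$. In the entropic case its right-hand side is the sum of the individual bounds.

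\begin{proposition}\label{pr:benchmark}
Let $\rho$ satisfy the conditions of Theorem \ref{th:main}. Let $(X_i)$ be bounded and adapted, and let $(Y_i)$ be bounded and independent. If $\rho(\lambda X_i|\F_{i-1})\le\rho(\lambda Y_i)$ a.s. for all $i$ and $\lambda\ge0$, then
\[
\rho\big(\lambda(X_1+\dots+X_n)\big)\le\rho\big(\lambda(Y_1+\dots+Y_n)\big),\qquad\lambda\ge0.
\]
\end{proposition}

\begin{proof}
Enlarging the space, take $(Y_i)$ independent of $\F_n$. For $i=n,\dots,1$, replace $X_i$ by $Y_i$, using \eqref{eq:tc} with the $\sigma$-field generated by $\F_{i-1}$ and $Y_{i+1},\dots,Y_n$.
\end{proof}

This applies to Lipschitz functions as in \cite[Proposition 4.3]{lacker}. Let $\xi_1,\dots,\xi_n$ be independent points of bounded Polish metric spaces, and let $F$ be $1$-Lipschitz for the sum of the metrics. Given the past, the $i$th martingale difference of $F(\xi)$ has the form $h(\xi_i)-\E h(\xi_i)$ with $h$ $1$-Lipschitz. So if $h(\xi_i)-\E h(\xi_i)\preceq Y_i$ for all such $h$, then $F(\xi)-\E F(\xi)\preceq\sum_iY_i$.

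For shortfall risk measures, Proposition \ref{pr:benchmark} has a converse. These are given by $\rho(X)=\inf\{c:\E\ell(X-c)\le1\}$, where $\ell:\R\to[0,\infty)$ is convex and nondecreasing and $\ell(0)=1<\ell(x)$ for $x>0$.

\begin{proposition}\label{pr:shortfall}
If a shortfall risk measure has the property in Proposition \ref{pr:benchmark} for $n=2$, then it satisfies the conditions of Theorem \ref{th:main}.
\end{proposition}

\begin{proof}
If $\inf\ell=1$, then $\rho=\esssup$. So assume $\inf\ell<1$. Let $X\preceq Y$ and $b\in\R$. Since $c\mapsto\E\ell(c+Y)$ takes values on both sides of $1$, there is a simple $W$, independent of $(X,Y)$, with $P(W=b)>0$ and $\E\ell(W+Y)=1$. Let $X'=X$ on $\{W=b\}$ and $X'=Y$ elsewhere. The assumed property, with $\F_1=\sigma(W)$, gives $\rho(W+X')\le\rho(W+Y)\le0$. Thus $\E\ell(W+X')\le1=\E\ell(W+Y)$, that is, $\E\ell(X+b)\le\E\ell(Y+b)$.

By scaling, $X\preceq Y$ implies $\E\ell(aX+b)\le\E\ell(aY+b)$ for all $a>0$ and $b$. The converse is immediate from the definition of $\rho$. An order of this integral form satisfies \eqref{eq:tc}.
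\end{proof}

\begin{remark}
In Theorem \ref{th:main}(2) one cannot restrict to deterministic $N$: the risk measure $(\E+\esssup)/2$ is additive over independent sums but does not satisfy (3). We do not know whether Proposition \ref{pr:shortfall} extends to all risk measures.
\end{remark}

\subsection{Additive bounds and polynomial tails}
For bounds of power type there is an additive rule. Fix $q\in(1,\infty)$, and for $X\in L^1$ let $\rho^{(q)}(X)$ be the supremum of $\E[ZX]-D_q(Z)$ over bounded densities. In the proof below, conditioning rescales the position by a random factor, much as it changes the risk level in the decomposition of Pflug and Pichler \cite{pp}.

\begin{proposition}\label{pr:additive}
Let each $\gamma_i$ be a finite nonnegative combination of the functions $\lambda^r$, $1\le r\le p$. Suppose $(X_i)$ is integrable and adapted, and that a.s. $\rho^{(q)}(\lambda X_i|\F_{i-1})\le\gamma_i(\lambda)$ for all $i$ and $\lambda\ge0$. Then $\rho^{(q)}(\lambda\sum_iX_i)\le\sum_i\gamma_i(\lambda)$ for all $\lambda\ge0$.
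\end{proposition}

\begin{proof}
Put $S=X_1+\dots+X_{n-1}$. It is enough to consider densities $Z$ bounded away from $0$ and $\infty$. Write $Z=Z_1Z_2$ with $Z_1=\E[Z|\F_{n-1}]$. The conditional form of \eqref{eq:scaling} gives
\begin{equation}\label{eq:chain}
D_q(Z)=D_q(Z_1)+\E[Z_1^qf_q(Z_2)].
\end{equation}
Therefore
\begin{align*}
\lambda\E[Z(S+X_n)]-D_q(Z)
&=\lambda\E[Z_1S]-D_q(Z_1)+\E\Big[Z_1^q\,\E\big[\lambda Z_1^{1-q}Z_2X_n-f_q(Z_2)\,\big|\,\F_{n-1}\big]\Big]\\
&\le\rho^{(q)}(\lambda S)+\E\big[Z_1^q\gamma_n(\lambda Z_1^{1-q})\big].
\end{align*}
For $1\le r\le p$, the exponent $q+r(1-q)$ lies in $[0,1]$. By Jensen's inequality the last term is at most $\gamma_n(\lambda)$. Conclude by induction.
\end{proof}

This is the additive rule of \cite[Proposition 4.5]{lacker}, although the hypothesis made there, acceptance consistency, fails for $\rho^{(q)}$. Indeed, by \cite{lacker2} that hypothesis would give $D_q(Z)\ge D_q(Z_1)+\E[Z_1f_q(Z_2)]$, which contradicts \eqref{eq:chain} when $Z_2$ is nontrivial only on $\{Z_1<1\}$.

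\begin{corollary}\label{co:transport}
Let $q\in(1,2]$ and $m=2/(q-1)$. Let $\mu_i$ be probability measures with finite first moments on complete separable metric spaces $(E_i,d_i)$. Suppose that
\begin{equation}\label{eq:transport}
W_1(\nu,\mu_i)^2\le2\sigma_i^2\int f_q(d\nu/d\mu_i)\,d\mu_i
\end{equation}
for all $\nu$ with bounded density. Then $\mu=\mu_1\otimes\dots\otimes\mu_n$, with the metric $\sum_id_i$, satisfies the same inequality with $\sigma^2=\sum_i\sigma_i^2$. For every $1$-Lipschitz $F$ and $t>0$,
\begin{equation}\label{eq:tail}
\mu\Big(F-\int F\,d\mu\ge t\Big)\le\Big(1+\frac{m+2}{m^2}\,\frac{t^2}{\sigma^2}\Big)^{-m/2}.
\end{equation}
Moreover, \eqref{eq:transport} holds with $\sigma_i=\|d_i(\cdot,x_i)\|_{L^m(\mu_i)}$ for any $x_i\in E_i$, whenever this is finite.
\end{corollary}

\begin{proof}
By Kantorovich duality and optimization in $\lambda$, as in \cite[Corollary 5.5]{lacker}, inequality \eqref{eq:transport} says that $\rho^{(q)}(\lambda(h-\E h))\le\sigma_i^2\lambda^2/2$ for all $\lambda\ge0$ and all $1$-Lipschitz $h$ on $(E_i,\mu_i)$. Since $p\ge2$, Proposition \ref{pr:additive} applies to the martingale differences of $F$. This proves the first claim. If the event in \eqref{eq:tail} has probability $\pi>0$, conditioning $\mu$ on it gives $t^2\le2\sigma^2(\pi^{1-q}-1)/(q(q-1))$, which is \eqref{eq:tail}.

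For the last claim, let $Z$ be a bounded density and $Z_s=1+s(Z-1)$. Taylor's formula gives $f_q(Z)=(Z-1)^2\int_0^1(1-s)Z_s^{q-2}\,ds$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\big(\E[(Z-1)X]\big)^2\le2D_q(Z)\int_0^12(1-s)\,\E[X^2Z_s^{2-q}]\,ds\le2D_q(Z)\|X\|_m^2.
\]
Take $X=h-h(x_i)$.
\end{proof}

The bound \eqref{eq:tail} has the form of Cantelli's inequality at $m=2$ and tends to $e^{-t^2/2\sigma^2}$ as $m\to\infty$. Its order of decay also follows from martingale moment inequalities \cite{rio}; the point of the corollary is that \eqref{eq:transport} reproduces itself with no extra constant. For other transport inequalities with R\'enyi divergences, see \cite{bd,ding,evg}.

\appendix

\section{Proof of necessity in Theorem \ref{th:main}}\label{ap:proof}

\subsection{Efficient densities}
In this subsection $\rho$ is any risk measure. The functionals $\rho_\lambda(X)=\rho(\lambda X)/\lambda$ increase with $\lambda$ and lie between $\E$ and $\esssup$. Let $\rho_0$ and $\rho_\infty$ be their limits, which are positively homogeneous. Each $\rho_\lambda$ is a risk measure, hence $1$-Lipschitz, so $\rho_\lambda(X)$ is jointly continuous on $[0,\infty]\times L^\infty$. If $Y$ is simple, $Y_n\to Y$ in $L^1$, and $\lambda_n\to\lambda$, then $\E[Y_n|Y]\to Y$ uniformly. Consequently
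\begin{equation}\label{eq:lsc}
\liminf_n\rho_{\lambda_n}(Y_n)\ge\lim_n\rho_{\lambda_n}(\E[Y_n|Y])=\rho_\lambda(Y).
\end{equation}

Call a density $Z$ \emph{efficient} for $Y$ if there is $\lambda\in[0,\infty]$ such that
\begin{equation}\label{eq:efficient}
\rho_\lambda(X)\ge\rho_\lambda(Y)+\E[Z(X-Y)]\quad\text{for all }X\in L^\infty.
\end{equation}
We will use three properties of this notion.
\begin{enumerate}
\item[(E1)] If $Z$ is efficient for $Y$, it is efficient for $aY+b$ whenever $a>0$.
\item[(E2)] Let $\G$ be a finite $\sigma$-field, and restrict $\rho_\lambda$ to the $\G$-measurable variables. Every subgradient of this restriction at $Y$, for the pairing $\E[ZX]$, is efficient for $Y$.
\item[(E3)] Suppose $Z_n$ is efficient for $Y_n$, the $Y_n$ are uniformly bounded, $(Y_n,Z_n)\to(Y,Z)$ in $L^1$, and $Y$ is simple. Then $Z$ is efficient for $Y$.
\end{enumerate}
Property (E1) follows from $\rho_\lambda(aX+b)=a\rho_{a\lambda}(X)+b$. In (E2), the subgradient is a density by monotonicity and cash additivity, and \eqref{eq:efficient} follows from $\rho_\lambda(X)\ge\rho_\lambda(\E[X|\G])$. For (E3), pass to a subsequence along which $\lambda_n$ converges and use \eqref{eq:lsc}.

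\begin{lemma}\label{le:revealed}
Let $Z$ be efficient for $Y$. Let $Z'$ be a density that is efficient for some variable or has $\alpha(Z')<\infty$. If $\E[Z'Y]>\E[ZY]$, then $\alpha(Z)<\alpha(Z')$. In particular $\alpha(Z)$ is finite.
\end{lemma}

\begin{proof}
Under either assumption, $t\E[Z'Y]\le\rho_\infty(tY)+C$ for all $t>0$, with $C$ independent of $t$. So $\E[Z'Y]\le\rho_\infty(Y)$. Let $\lambda$ be as in \eqref{eq:efficient}. If $\lambda\in\{0,\infty\}$, homogeneity gives $\E[ZY]=\rho_\lambda(Y)$ and $\E[ZX]\le\rho_\lambda(X)$ for all $X$. This excludes $\lambda=\infty$. If $\lambda=0$, it gives $\alpha(Z)=0$, whereas $\E[Z'Y]>\rho_0(Y)$ forces $\alpha(Z')>0$. If $0<\lambda<\infty$, then
\[
\alpha(Z)=\lambda\E[ZY]-\rho(\lambda Y)<\lambda\E[Z'Y]-\rho(\lambda Y)\le\alpha(Z').\qedhere
\]
\end{proof}

\subsection{A cone of utilities}
From now on we assume condition (2) of Theorem \ref{th:main} with $n=1$. It says that $\preceq$ is preserved when both laws are mixed with $\delta_0$. By translation and iteration,
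\begin{equation}\label{eq:mix}
\mu\preceq\nu\quad\Longrightarrow\quad\theta\mu+(1-\theta)\kappa\preceq\theta\nu+(1-\theta)\kappa
\end{equation}
for all $\theta\in[0,1]$ and all finitely supported laws $\kappa$.

Let $\U$ be the set of $u:[0,1]\to\R$ such that $\int u\,d\mu\le\int u\,d\nu$ whenever $\mu\preceq\nu$ are finitely supported laws on $[0,1]$. It is a convex cone, closed under pointwise limits and containing the constants. By Theorem \ref{th:known} its members are nondecreasing and convex.

\begin{lemma}\label{le:utility}
Let $\mu,\nu$ be finitely supported laws on $[0,1]$ with $\nu\{1\}>0$. If $\int u\,d\mu\le\int u\,d\nu$ for all $u\in\U$, then $\mu\preceq\nu$.
\end{lemma}

\begin{proof}
Work in the vector space of finitely supported signed measures on $[0,1]$ of total mass zero. Every linear functional on this space is integration against a function. Let $\K$ consist of the measures $t(\nu'-\mu')$, where $t\ge0$ and $\mu'\preceq\nu'$ are finitely supported laws on $[0,1]$. By \eqref{eq:mix} and transitivity, $\K$ is a convex cone. It contains every element of the space that integrates all nondecreasing functions to a nonnegative number. Hence $\delta_1-\delta_0$ is in its algebraic interior, and it is strictly positive on every nonzero functional coming from $\U$. By the Hahn--Banach theorem, $\nu-\mu+c(\delta_1-\delta_0)\in\K$ for all $c>0$.

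Fix $\epsilon\in(0,1)$, and put $\bar\mu=(1-\epsilon)\mu+\epsilon\delta_0$ and $\bar\nu=(1-\epsilon)\nu+\epsilon\delta_1$. Then $\bar\nu-\bar\mu=t(\nu'-\mu')$ with $\mu'\preceq\nu'$. Consider the laws
\[
m_j=(1-\epsilon)\Big(\bar\mu+\frac jk(\bar\nu-\bar\mu)\Big)+\epsilon\mu',\qquad j=0,\dots,k.
\]
For large $k$ we have $\theta:=(1-\epsilon)t/k\le\epsilon$. Then $m_j\ge\theta\mu'$ and $m_{j+1}-m_j=\theta(\nu'-\mu')$, so $m_j\preceq m_{j+1}$ by \eqref{eq:mix}. Thus $\mu_\epsilon:=m_0\preceq m_k=:\nu_\epsilon$. These laws are within total variation distance $2\epsilon$ of $\mu$ and $\nu$.

Let $X_\epsilon,Y_\epsilon,X,Y$ have laws $\mu_\epsilon,\nu_\epsilon,\mu,\nu$, with $X_\epsilon\to X$ in $L^1$. With $c_\epsilon=2\epsilon/\nu\{1\}$, for $b\le1$ we have
\[
\E(Y_\epsilon-b)^+\le\E(Y-b)^++2\epsilon\le\E(Y+c_\epsilon-b)^+.
\]
For $b>1$ the left side vanishes. Theorem \ref{th:known} gives $\rho_\lambda(X_\epsilon)\le\rho_\lambda(Y_\epsilon)\le\rho_\lambda(Y)+c_\epsilon$. Let $\epsilon\to0$ and use \eqref{eq:lsc}.
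\end{proof}

\subsection{Extremal utilities}
Let $\V$ be the set of $1$-Lipschitz $u\in\U$ with $u(0)=0$. It is convex and compact in $C[0,1]$. We write $\partial u(x)$ for the subdifferential of $u$ as a function on $[0,1]$. Note that $c\in\partial u(1)$ if and only if $u$ is $c$-Lipschitz.

For a finite set $S\subset(0,1]$ containing $1$, define
\[
C_S=\{z\in\R^S:\text{there is }u\in\U\text{ with }z(x)\in\partial u(x)\text{ for all }x\in S\}.
\]
This is a convex cone, closed by the Arzel\`a--Ascoli theorem. Its elements satisfy $0\le z(x)\le z(1)$. Taking $u=0$ shows that it contains the indicator $e$ of the point $1$.

The next lemma is the key step. One of its two cones is defined through the law of $Y$, while the other depends only on the support.

\begin{lemma}\label{le:cones}
Suppose the law of $Y$ has support $S$. Let $M$ be the set of $z\in\R^S$ such that $z(Y)$ is efficient for $Y$. Then $C_S$ is the convex cone generated by $M\cup\{e\}$.
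\end{lemma}

\begin{proof}
Call the latter cone $C$. It is closed, since $M$ is a compact set of densities by (E3). Write $\langle z,v\rangle=\E[z(Y)v(Y)]$. Both cones lie in the nonnegative orthant. So the polar of each has a dense open subset consisting of those $v$ that have no zero coordinate and pair strictly negatively with every nonzero element of the cone. We show that each of these two sets lies in the polar of the other cone, which proves the lemma. In both cases $v(1)<0$, so $Y_\epsilon=Y+\epsilon v(Y)$ takes values in $[0,1]$ for small $\epsilon>0$.

Suppose first that $v$ is strictly negative on $C\setminus\{0\}$. We claim that $Y_\epsilon\preceq Y$ for small $\epsilon$. If not, $\rho_{\lambda_n}(Y_{\epsilon_n})>\rho_{\lambda_n}(Y)$ for some $\lambda_n$ and $\epsilon_n\downarrow0$. Take a subgradient $z_n(Y)$ of $\rho_{\lambda_n}$ at $Y_{\epsilon_n}$, as in (E2) with $\G=\sigma(Y)$. Then $\langle z_n,v\rangle>0$. By (E3), a limit point $z$ belongs to $M$, and $\langle z,v\rangle\ge0$. This contradiction proves the claim. Now if $z\in C_S$ comes from $u$, then $\epsilon\langle z,v\rangle\le\E u(Y_\epsilon)-\E u(Y)\le0$.

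Suppose next that $v$ is strictly negative on $C_S\setminus\{0\}$. We claim that, for small $\epsilon$, $\E u(Y_\epsilon)\le\E u(Y)$ for all $u\in\U$. If not, there are $u_n\in\U$ and $\epsilon_n\downarrow0$ such that the slopes
\[
z_n(x)=\frac{u_n(x+\epsilon_nv(x))-u_n(x)}{\epsilon_nv(x)}
\]
satisfy $\langle z_n,v\rangle>0$. For large $n$, convexity gives $0\le z_n(x)\le z_n(1)$, so we may normalize to $z_n(1)=1$ and $u_n(0)=0$. Then $u_n$ is $1$-Lipschitz on $[0,1+\epsilon_nv(1)]$ and increases by $\epsilon_n|v(1)|$ on the rest of $[0,1]$. Along a subsequence, $u_n\to u\in\V$ uniformly and $z_n\to z$, where $z(x)\in\partial u(x)$ for all $x\in S$. Thus $z\in C_S\setminus\{0\}$ and $\langle z,v\rangle\ge0$, a contradiction. The claim and Lemma \ref{le:utility} give $Y_\epsilon\preceq Y$. By \eqref{eq:efficient}, $\langle z,v\rangle\le0$ for all $z\in M$.
\end{proof}

Call $\phi:(0,1)\to[0,1]$ \emph{extremal} if it is the right derivative of a nonzero extreme point of $\V$. Such a function is nondecreasing, right-continuous, and not identically zero.

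\begin{lemma}\label{le:universal}
Let $\phi$ be extremal, and let $Y$ be simple with values in $(0,1)$ and $\E\phi(Y)>0$. Then $\phi(Y)/\E\phi(Y)$ is efficient for $Y$.
\end{lemma}

\begin{proof}
Let $u$ be the extreme point with right derivative $\phi$. By (E3) and right-continuity, we may shift $Y$ slightly to the right and assume that $u$ is differentiable at its values. Consider finite sets $S\subset(0,1]$ containing $1$ and the values of $Y$. Let $C_S^1=\{z\in C_S:z(1)=1\}$, a compact base of $C_S$.

Let $z$ be an extreme point of $C_S^1$ with $\E z(Y)>0$. Then $z\ne e$, and $z$ spans an extreme ray of $C_S$. By Lemma \ref{le:cones}, $z(Y')/\E z(Y')$ is efficient for \emph{every} $Y'$ whose law has support $S$. Let $Y'\to Y$ with $P(Y'\ne Y)\to0$. By (E3),
\begin{equation}\label{eq:finite}
z(Y)/\E z(Y)\text{ is efficient for }Y.
\end{equation}

Let $\V_S$ be the set of $w\in\V$ for which some extreme point $z$ of $C_S^1$ satisfies $z(x)\in\partial w(x)$ for all $x\in S$. Any $w\in\V$ has a vector of subgradients in $C_S^1$. Decomposing this vector into extreme points, we obtain a convex combination $\tilde w$ of elements of $\V_S$ that shares a subgradient with $w$ at each point of $S$. Since $w'$ and $\tilde w'$ are monotone with values in $[0,1]$, the norm $\|w-\tilde w\|_\infty$ is at most the largest gap in $S\cup\{0\}$. Hence $\V$ is the closed convex hull of $\bigcup_S\V_S$.

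By Milman's converse to the Krein--Milman theorem, $u$ is a uniform limit of functions $w_j\in\V_{S_j}$. The associated extreme points $z_j$ satisfy $z_j(Y)\to\phi(Y)$, because $u$ is differentiable at the values of $Y$. Apply \eqref{eq:finite} and (E3).
\end{proof}

\subsection{A functional equation}
Let $\phi$ be extremal, and let $x_1<x_2<x_3$ be an arithmetic progression in $(0,1)$ with $\phi(x_2)>0$. Its \emph{increments} are
\[
A=\log\frac{\phi(x_2)}{\phi(x_1)}\in[0,\infty],\qquad B=\log\frac{\phi(x_3)}{\phi(x_2)}\in[0,\infty).
\]

\begin{lemma}\label{le:crossing}
Let $(A,B)$ and $(A',B')$ be increments, possibly of different extremal functions. Then we cannot have both $A'<A$ and $B'>B$.
\end{lemma}

\begin{proof}
Suppose both hold, and let the pairs come from $\phi,(x_i)$ and $\psi,(y_i)$. For $c$ slightly below $\phi(x_2)/\psi(y_2)$, the numbers $c\psi(y_i)-\phi(x_i)$ have signs $+,-,+$. By right-continuity these signs persist when $y_2$ is replaced by a slightly larger $y_2'$. Let $d_1,d_2,d_3$ be the three numbers after this replacement. Choose $\theta\in(1/2,1)$ with $(1-\theta)y_1+\theta y_3<y_2'$.

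Partition $\Omega$ into three events whose probabilities $\pi_i$ make $(\pi_id_i)$ a positive multiple of $(1-\theta,-1,\theta)$. On these events let $Y$ take the values $x_1,x_2,x_3$, and let $Y'$ take the values $y_1,y_2',y_3$. Then $\E\phi(Y)=c\E\psi(Y')>0$. By Lemma \ref{le:universal}, $Z=\phi(Y)/\E\phi(Y)$ is efficient for $Y$, and $Z'=c\psi(Y')/\E\phi(Y)$ is efficient for $Y'$. Up to a positive factor, $\E[(Z'-Z)Y]$ and $\E[(Z-Z')Y']$ equal
\[
(1-\theta)x_1+\theta x_3-x_2\qquad\text{and}\qquad y_2'-(1-\theta)y_1-\theta y_3.
\]
Both are positive. Lemma \ref{le:revealed} gives $\alpha(Z)<\alpha(Z')<\alpha(Z)$, which is absurd.
\end{proof}

\begin{lemma}\label{le:types}
Let $\phi$ be extremal, and put $x_0=\inf\{\phi>0\}$ and $J=(x_0,1)$. Either $\phi$ is constant on $J$, or it is continuous and strictly increasing on $J$ and
\begin{equation}\label{eq:power}
x=af_q'(\phi(x))+b,\qquad x\in J,
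\end{equation}
for some $a>0$ and $b,q\in\R$. In the second case, $\phi(x_0)=0$ if $x_0>0$. All extremal functions of the second kind have the same $q$.
\end{lemma}

\begin{proof}
Each contradiction below is to Lemma \ref{le:crossing}. Put $h=\log\phi$ on $J$. If $h$ jumped by $j>0$ at $x$, the progressions $(x-\epsilon,x,x+\epsilon)$ and $(x-2\epsilon,x-\epsilon,x)$ would have increments tending to $(j,0)$ and $(0,j)$. So $h$ is continuous.

Assume $h$ is not constant. By finely subdividing a compact interval on which it is not constant, we find increments with $A>0$ and $B$ arbitrarily small, and increments with $B>0$ and $A$ arbitrarily small. Hence no increments have $A=0<B$ or $B=0<A$. A maximal interval of constancy would have an endpoint in $J$ and would produce such increments. So $h$ is strictly increasing. If $x_0>0$ and $\phi(x_0)>0$, then short progressions centered at $x_0$ have $A=\infty$ and $B\to0$. This is impossible, since any fixed progression in $J$ has $A'<\infty$ and $B'>0$.

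Let $\chi=h^{-1}$. Suppose $\chi(t_1)<\chi(t_2)<\chi(t_3)$ is an arithmetic progression, so that its increments are $(t_2-t_1,t_3-t_2)$. Suppose also that the points $y_i=\chi(t_i+r)$ are defined. If $y_2-y_1\ne y_3-y_2$, choose $\delta$ strictly between these two gaps with $y_2\pm\delta\in J$. The progression $(y_2-\delta,y_2,y_2+\delta)$ then has one increment smaller and the other larger than the original pair. So the $y_i$ form an arithmetic progression. The continuous map $x\mapsto\chi(h(x)+r)$ therefore preserves midpoints, and
\[
\chi(t+r)=a(r)\chi(t)+b(r)\qquad\text{whenever }t,t+r\in h(J),
\]
with $a(r)>0$. Being monotone, $\chi$ is differentiable somewhere, hence everywhere by this identity. It follows that $\chi'>0$ and $\chi'(t+r)\chi'(t-r)=\chi'(t)^2$. The Borel function $\log\chi'$ is thus affine, say $\chi'(t)=ae^{(q-1)t}$. This is \eqref{eq:power}.

Finally, the increments of progressions in $J$ satisfy $\int_{-A}^0e^{(q-1)t}dt=\int_0^Be^{(q-1)t}dt$, and all small $A>0$ occur. The solution $B$ is continuous in $A$ and strictly decreasing in $q$. Two exponents $q'<q$ would therefore give increments with $A'<A$ and $B'>B$.
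\end{proof}

\subsection{Identification of the penalty function}
By Lemma \ref{le:types}, an extremal function is a constant, a step $c1_{[x_0,1)}$ with $x_0>0$, or a function of the form \eqref{eq:power}.

\medskip
\textbf{Case 1:} Suppose some extremal function is a step. By Lemma \ref{le:universal} and (E1), for every simple $Y$ and every $k$ with $P(Y\ge k)>0$, the density $1_{\{Y\ge k\}}/P(Y\ge k)$ is efficient for $Y$.

For $r\ge0$ let $g(r)=\alpha((1+r)1_H)$, where $P(H)=1/(1+r)$. If $K\subset H$ with $0<P(K)<P(H)$, then the normalized indicators of $H$ and $K$ are both efficient for $1_H+1_K$. Lemma \ref{le:revealed} shows that $g$ is finite and strictly increasing. It is left-continuous because $\alpha$ is lower semicontinuous.

Let $Z\in\D$ with $D_\infty(Z)=r>0$. Choosing $H$ with $P(H|Z)=Z/(1+r)$ gives $Z=\E[(1+r)1_H|Z]$, so $\alpha(Z)\le g(r)$. For $0<r'<r$, let $K=\{Z=1+r\}$ and choose $H'\supset K$ with $P(H')=1/(1+r')$. The density $(1+r')1_{H'}$ is efficient for $Y=1_K+\epsilon1_{H'}$. For small $\epsilon>0$,
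\[
\E[(1+r')1_{H'}Y]=(1+r')P(K)+\epsilon<(1+r)P(K)\le\E[ZY].
\]
Lemma \ref{le:revealed} gives $g(r')<\alpha(Z)$. Hence $\alpha=g\circ D_\infty$ on $\D$. The function $t\mapsto\alpha(1+t(Z-1))$ is finite and convex on a neighborhood of $[0,1]$, so $g$ is continuous. This proves \eqref{eq:renyi} with $q=\infty$.

\medskip
\textbf{Case 2, Step 1:} Suppose no extremal function is a step, and some extremal function $\phi_0$ has the form \eqref{eq:power}. We claim that the ratio $\sup_J\phi/\inf_J\phi\in(1,\infty]$ has no finite upper bound over the extremal functions of that form.

Suppose $R<\infty$ is a bound. By Lemma \ref{le:types}, every extremal function then has $J=(0,1)$. For a nonconstant one, $\chi'$ has integral $1$ over an interval of length at most $\log R$, and it varies there by a factor of at most $R^{|q-1|}$. Thus $\log\phi$ is $L$-Lipschitz, with $L=R^{|q-1|}\log R$. The inequality
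\[
u'(y)\le e^{L(y-x)}u'(x),\qquad0<x<y<1,
\]
therefore holds for all extreme points of $\V$. By the Krein--Milman theorem it holds for all $u\in\V$, first at points of differentiability and then everywhere.

Choose $x<y<1$ with $0<\phi_0(x)<\phi_0(y)$, and put $S=\{x,y,1\}$. Then $(\phi_0(x),\phi_0(y),1)\in C_S$. By Lemma \ref{le:cones} and (E1), this cone does not change when $S$ is replaced by $1-\epsilon(1-S)$, for $0<\epsilon<1$. Hence $\phi_0(y)\le e^{L\epsilon}\phi_0(x)$ for all such $\epsilon$. This contradiction proves the claim.

Given $Z\in\D$, we can now find an extremal $\phi$ of the form \eqref{eq:power} and $c>0$ such that $cZ$ takes values in $\phi(J)$. By Lemma \ref{le:universal}, $Z$ is efficient for $af_q'(cZ)+b$, which is an increasing affine function of $f_q'(Z)$. So every $Z\in\D$ is efficient for $f_q'(Z)$. Lemma \ref{le:revealed} yields, for $Z,Z'\in\D$,
\begin{equation}\label{eq:direction}
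\E[(Z'-Z)f_q'(Z)]>0\quad\Longrightarrow\quad\alpha(Z)<\alpha(Z').
\end{equation}

\textbf{Case 2, Step 2:} Every nonconstant $Z\in\D$ admits a $Z'$ as in \eqref{eq:direction}, so $\alpha$ is finite on $\D$. On the positive densities measurable for a given finite $\sigma$-field, it is therefore locally Lipschitz. At a nonconstant $Z$, its one-sided derivative in a direction $V$ with $\E V=0$ is nonnegative if $\E[Vf_q'(Z)]>0$. By continuity in $V$, the same holds if $\E[Vf_q'(Z)]=0$. Applying this to both $V$ and $-V$, we see that $\alpha$ is constant along every smooth curve of such densities on which $D_q$ is constant and positive.

Let $Z,Z'\in\D$ with $D_q(Z)=D_q(Z')=r>0$. By law invariance we may take them independent. For $t\in[0,1]$ and $k\ge0$, set
\[
W_t=Z^{1-t}(Z')^t,\qquad Z_{t,k}=W_t^k/\E W_t^k.
\]
Each $W_t$ is nonconstant. The derivative of $D_q(Z_{t,k})$ in $k$ is the covariance of $f_q'(Z_{t,k})$ and $\log W_t$ under the density $Z_{t,k}$, and it is positive for $k>0$. So $D_q(Z_{t,k})$ increases from $0$ to $D_q(1_{T_t}/P(T_t))$, where $T_t=\{W_t=\max W_t\}$. This limit exceeds $r$ for $t=0$ and $t=1$, because the value $r$ is reached at $k=1$. For $0<t<1$, independence gives $T_t\subset T_0$, so the limit exceeds $r$ by Jensen's inequality. The implicit function theorem provides a smooth $k(t)$ with $D_q(Z_{t,k(t)})=r$ and $k(0)=k(1)=1$. Hence $\alpha(Z)=\alpha(Z')$.

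Thus $\alpha=g\circ D_q$ on $\D$ for some $g$. Along a segment from $1$ to a nonconstant $Z\in\D$, both $D_q$ and $\alpha$ are continuous and strictly increasing, the latter by \eqref{eq:direction}. So $g$ is continuous and strictly increasing, which proves \eqref{eq:renyi}.

\medskip
\textbf{Case 3, Step 1:} Suppose every extremal function is constant. (This includes the possibility $\V=\{0\}$.) Then every $u\in\V$ is linear. By Lemma \ref{le:cones} and (E1), if $Y$ is simple and $z(Y)$ is efficient for $Y$, then $z(Y)$ is constant on $\{Y<\max Y\}$.

Fix a finite partition and one of its cells $H$. Consider the convex set of variables that are constant on cells and attain their maximum on $H$. At almost every point of this set, the values on the cells are distinct and $\rho$ is differentiable. There, by (E2), the derivative vanishes in every direction $V$ with $\E V=0$ and $V=0$ on $H$. Since $\rho$ is Lipschitz, it is constant along such directions within the set. Two simple variables with the same mean and maximum can be taken independent, and then they attain their maxima on a common cell. So they have the same risk. By cash additivity and uniform approximation,
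\[
\rho(X)=\E X+G(\esssup X-\E X),\qquad X\in L^\infty.
\]
Here $G(d)$ is the risk of a variable equal to $\pm d$ with equal probabilities. It is convex on $[0,\infty)$, and $0\le G(d)\le d$.

\textbf{Case 3, Step 2:} Let $\theta_0\le\theta_1$ be the slopes of $G$ at $0$ and at $\infty$; they lie in $[0,1]$. Put $G^*(\theta)=\sup_{d\ge0}(\theta d-G(d))$ and $m_\theta=(1-\theta)\E+\theta\esssup$. Then
\[
\rho=\sup_{\theta\in[\theta_0,\theta_1]}(m_\theta-G^*(\theta)),\qquad\rho_0=m_{\theta_0},\qquad\rho_\infty=m_{\theta_1}.
\]
Hence $X\preceq Y$ if and only if $m_\theta(X)\le m_\theta(Y)$ for $\theta=\theta_0$ and $\theta=\theta_1$.

If $0<\theta_0<1$, choose simple $X,Y$ with $\E X>\E Y$ and $m_{\theta_0}(X)=m_{\theta_0}(Y)$. Then $X\preceq Y$, but mixing both laws with a point mass above their supports violates the inequality for $\theta_0$. If $0<\theta_1<1$, choose instead $\E X<\E Y$ and $m_{\theta_1}(X)=m_{\theta_1}(Y)$. Again $X\preceq Y$, and mixing with a point mass below the supports violates the inequality for $\theta_1$. Both conclusions contradict \eqref{eq:mix}, so $\theta_0,\theta_1\in\{0,1\}$.

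If $\theta_1=0$, then $\rho=\E$. If $\theta_0=1$, then $\rho=\esssup$. Otherwise $\theta_0=0$ and $\theta_1=1$. Then $G^*$ is finite and convex on $[0,1)$ and vanishes only at $0$, so it is continuous and strictly increasing there. For $Z\in\D$, the largest value of $\E[(Z-1)X]$ subject to $\esssup X-\E X=d$ is $(1-\min Z)d$. Therefore
\[
\alpha(Z)=G^*(1-\min Z)=G^*\Big(\frac{D_{-\infty}(Z)}{1+D_{-\infty}(Z)}\Big).
\]
This is \eqref{eq:renyi} with $q=-\infty$, and the proof of Theorem \ref{th:main} is complete. \qed

\end{document}
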